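\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\PWidth}{PWidth}
\DeclareMathOperator{\dirW}{dirW}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\verts}{vert}

\title{The Pyramidal Width of Marginal Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lacoste-Julien and Jaggi proposed their vertex-insertion conjecture in 2015 as a way to show that a $d$-dimensional marginal polytope has pyramidal width at least $1/\sqrt d$. Zhao recently gave a three-dimensional counterexample to the conjecture, which leaves the question about marginal polytopes open. We answer it. For the binary marginal polytope of the complete graph,
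\[
\PWidth(\M(K_n))=d^{-(1/2+o(1))d},
\]
and no $0/1$-polytope has a worse exponent. Among graphs with $n$ vertices and treewidth at most $k$, the smallest width is $n^{-\Theta(1)}$ for $k\le2$ and
\[
\exp\bigl(-\Theta(nk\min\{k,\log n\})\bigr)\qquad\text{for all }3\le k<n.
\]
Finally, every graph with a $t\times t$ grid minor has width at most $\sqrt d\,t^{-\Omega(t^2)}$. Hence the square grid has width $d^{-\Theta(d)}$, and inverse-polynomial width forces polylogarithmic treewidth. The main constructions encode an ill-conditioned linear system in a face of the polytope.
\end{abstract}

\section{Introduction}

Frank--Wolfe methods \cite{FW} access the feasible region through a linear optimization oracle. Lacoste-Julien and Jaggi \cite{LJ} proved that several variants converge linearly on polytopes. The number of steps in their bound grows with the square of the diameter divided by the \emph{pyramidal width}. One of their main applications is the marginal polytope of a Markov random field. There the oracle is MAP inference, and the method is used for structured prediction and variational inference \cite{KLS}.

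They conjectured that inserting a vertex never increases pyramidal width. They also noted that this would give the lower bound $1/\sqrt d$ for the $d$-dimensional marginal polytope, whose vertices are among those of the cube \cite[Section~3.1]{LJ}. Zhao \cite{Zhao} gave a counterexample with six points in $\R^3$, and pointed out that any bound derived from the conjecture now needs its own proof.

Inverse-polynomial bounds have been proved for integral submodular base polytopes \cite{GMP}, and for Birkhoff and other simplex-like polytopes \cite{PW,DMPW}. These proofs use explicit descriptions of the faces. In the other direction, Rademacher and Shu \cite{RS} observed that the $0/1$-simplices of Alon and V\~u \cite{AV} have width $d^{-(1/2+o(1))d}$; see also \cite{DOPP}. Those simplices are designed to be ill-conditioned. A marginal polytope is fixed by its graph, and its faces have no known description in general.

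This paper proves three results about marginal polytopes.
\begin{enumerate}[(i)]
\item For the complete graph, the width is as small as that of a $0/1$-polytope can be, including the leading constant in the exponent.
\item For every number of vertices and every treewidth bound, we determine the logarithm of the worst width up to absolute constant factors. The change from polynomial to exponential behavior occurs at treewidth three, where MAP inference still takes linear time.
\item Every graph with a large grid minor has small width. The bound has the right order in the exponent for the grid itself.
\end{enumerate}
The convergence theorems of \cite{LJ} remain valid. Our results give the size of the constant in them.

Section~\ref{sec:background} collects the definitions. Section~\ref{sec:main} states the theorems and proves the lower bounds on the width. Section~\ref{sec:method} develops a method for finding thin faces, Section~\ref{sec:evaluation} proves the upper bounds, and Section~\ref{sec:scope} discusses consequences.

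\section{Pyramidal width and marginal polytopes}
\label{sec:background}

Norms are Euclidean and logarithms have base two. For a finite set $A$ and $r\ne0$, put
\[
\dirW(A,r):=\max_{u,v\in A}\langle r,u-v\rangle/\|r\|.
\]
The pyramidal width $\PWidth(P)$ of a polytope $P$ is the minimum of $\dirW(A\cup\{v\},r)$ over the following choices \cite{LJ}: a face $K$ of $P$; a point $x\in K$; a nonzero $r\in\cone(K-x)$; and a set $A\subseteq\verts K$ of which $x$ is a convex combination with positive weights. Here $v$ is a vertex of $K$ maximizing $\langle r,\cdot\rangle$. Pe\~na and Rodr\'iguez \cite[Theorems~1 and~2]{PR} proved that
\begin{equation}
\PWidth(P)=\min_F\dist\bigl(F,\conv(\verts P\setminus F)\bigr),
\label{eq:facial}
\end{equation}
where $F$ ranges over the nonempty proper faces.

For a full-dimensional $0/1$-polytope $P\subset\R^d$, let $\Delta(P)$ be the largest absolute entry of a primitive integer facet normal. We use three standard estimates; compare \cite[Section~4]{PW} and \cite[Section~5]{Ziegler}.

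\begin{lemma}
\label{lem:basic}
Let $P\subset\R^d$ be a full-dimensional $0/1$-polytope.
\begin{enumerate}[(a)]
\item $\PWidth(P)\ge1/(d^{3/2}\Delta(P))$ and $\Delta(P)\le d^{d/2}$.
\item $\PWidth(P)\le\dist(v,\aff F)$ for every facet $F$ and vertex $v\notin F$.
\item $\PWidth(P)\le\dirW(\verts K,r)$ for every face $K$ and nonzero $r$ parallel to $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A nonempty proper face is an intersection of at most $d$ facets. The sum of their primitive integer slack functions vanishes on the face and is at least one at all other vertices. Its gradient has norm at most $d^{3/2}\Delta(P)$, so \eqref{eq:facial} gives the first bound. Each facet has an integer normal whose entries are signed maximal minors of a $(d-1)\times d$ matrix over $\{0,\pm1\}$. Hadamard's inequality gives the second bound.

Part (b) is \cite[Proposition~2.22]{RS}. For (c), take $x$ in the relative interior of $K$ in the definition.
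\end{proof}

Let $G=(V,E)$ be a graph, $n=|V|$ and $d=|V|+|E|$. Its \emph{marginal polytope}, also called the correlation or Boolean quadric polytope, is
\[
\M(G):=\conv\phi(\{0,1\}^V)\subset\R^d,\qquad
\phi(x):=\bigl((x_v)_{v\in V},(x_ux_v)_{uv\in E}\bigr).
\]
It is full-dimensional. Affine functions on $\M(G)$ correspond to \emph{$G$-quadratics}
\[
f(x)=f_\emptyset+\sum_{v\in V}f_vx_v+\sum_{uv\in E}f_{uv}x_ux_v,\qquad x\in\{0,1\}^V.
\]
We write $\|f\|$ for the norm of the vector of nonconstant coefficients. Adding isolated vertices to $G$ cannot increase the width, because the old polytope is a face of the new one.

\begin{lemma}[Thin faces]
\label{lem:thin}
Let $Z$ be the zero set of a nonnegative $G$-quadratic, and let $g$ be a $G$-quadratic with $g(Z)=\{0,1\}$. Suppose that every $G$-quadratic $f$ agreeing with $g$ on $Z$ has $\|f\|\ge\Lambda$. Then the face $K=\conv\phi(Z)$ has width at most $1/\Lambda$ in some direction parallel to it, and $\PWidth(\M(G))\le1/\Lambda$.
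\end{lemma}

\begin{proof}
Let $r$ be the projection of the gradient of $g$ onto the linear space parallel to $K$. Some affine function with gradient $r$ agrees with $g$ on $K$. Thus $\|r\|\ge\Lambda$ and $\dirW(\verts K,r)=1/\|r\|$. Apply Lemma~\ref{lem:basic}(c).
\end{proof}

\section{The theorems and the lower bounds}
\label{sec:main}

\begin{theorem}[Complete graphs]
\label{thm:complete}
Let $d=\binom{n+1}2$. As $n\to\infty$,
\[
\PWidth(\M(K_n))=d^{-(1/2+o(1))d}
\quad\text{and}\quad
\Delta(\M(K_n))=d^{(1/2+o(1))d}.
\]
\end{theorem}

\begin{theorem}[Every treewidth]
\label{thm:tw}
For $1\le k<n$, let $\delta(n,k)$ be the minimum of $\PWidth(\M(G))$ over graphs with $n$ vertices and treewidth at most $k$. Then, with absolute implied constants,
\[
\log\frac1{\delta(n,k)}=
\begin{cases}
\Theta(\log n),&k\le2,\\
\Theta\bigl(nk\min\{k,\log n\}\bigr),&k\ge3.
\end{cases}
\]
\end{theorem}

\begin{theorem}[Every graph]
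\label{thm:minor}
There are absolute constants $c>0$ and $t_0$ such that every graph $G$ with a $t\times t$ grid minor, $t\ge t_0$, satisfies
\[
\PWidth(\M(G))\le\sqrt d\;t^{-ct^2}.
\]
In particular, square grids have width $d^{-\Theta(d)}$, and every graph of sufficiently large treewidth $k$ has width at most $\sqrt d\,\exp(-k^{1/5})$.
\end{theorem}

Lemma~\ref{lem:basic}(a) gives the lower bounds on the width for complete graphs and grids. For small treewidth, a direct use of Hadamard's inequality loses a factor of up to $\log n$ in the exponent. We avoid this loss by finding a sparse basis for each facet.

\begin{proposition}[Facet coefficients]
\label{prop:coeff}
If $G$ has treewidth at most $k$, then $\Delta(\M(G))\le8^{(k+4)d/2}$. If $k\le2$, then $\Delta(\M(G))\le2$.
\end{proposition}

\begin{proof}
Suppose first that $k\le2$. Adding a universal vertex $0$ to $G$ gives a graph with no $K_5$ minor. By Barahona and Mahjoub \cite{BM}, its cut polytope is defined by $0\le y\le1$ and by inequalities with coefficients $\pm1$ supported on cycles. The substitution $y_{0v}=x_v$, $y_{uv}=x_u+x_v-2x_ux_v$ identifies that polytope with $\M(G)$. It produces integer normals with entries of absolute value at most two.

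Now let $k$ be arbitrary; we may assume $d\ge2$. Start from a tree decomposition of width at most $k$ with at most $n$ nodes. Attach one leaf for each coordinate of $\phi$, and split nodes of high degree. This gives a rooted decomposition with $N$ nodes, $d\le N\le4d$, and at most two children per node. Each coordinate is assigned to its own node, whose bag contains its variables.

Fix an integer $1\le D\le N$. We cluster the tree in a standard way (compare \cite{Fred}). Repeatedly mark a deepest node whose remaining subtree has at least $D$ nodes, and remove that subtree. Mark the root as well. In the original tree, close the marked set under lowest common ancestors, which at most doubles its size, and cut the edge above every marked node. This leaves at most $4N/D$ pieces, each with fewer than $2D$ nodes. By the closure property, a piece has at most one downward cut edge for each child of its top node. It therefore meets at most three cut edges.

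For a piece $\tau$, let $V_\tau$ be the union of its bags, and let $\partial_\tau\subseteq V_\tau$ consist of the vertices that also occur in another piece. Then $|\partial_\tau|\le3(k+1)$. Write $\phi=\sum_\tau\phi_\tau$, where $\phi_\tau$ keeps the coordinates assigned to $\tau$ and sets the others to zero.

Let $f\ge0$ define a facet, with zero set $Z$. The differences $\phi(x)-\phi(y)$ with $x,y\in Z$ span a space $L$ of dimension $d-1$. Let $L_D$ be the span of the vectors in $L\cap\{0,\pm1\}^d$ with fewer than $2D$ nonzero entries.

Suppose that $x,y\in Z$ agree on $\partial_\tau$, and exchange their values on $V_\tau$ to get $x',y'$. Then
\[
\phi(x')-\phi(x)=\phi_\tau(y)-\phi_\tau(x)=\phi(y)-\phi(y').
\]
Hence $f(x')+f(y')=0$, so $x',y'\in Z$ and $\phi_\tau(y)-\phi_\tau(x)\in L_D$. Modulo $L_D$, the map $\phi_\tau$ thus takes at most $8^{k+1}$ values on $Z$. Summing over the pieces gives
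\[
\dim L-\dim L_D\le B/D,\qquad B:=4\cdot8^{k+1}N.
\]
This also holds for $D>N$, where $L_D=L$.

Build a basis of $L$ from the defining vectors of $L_1\subseteq L_2\subseteq\cdots$, in that order, and list it in reverse as $b_1,\dots,b_{d-1}$. The vector $b_i$ has fewer than $2D$ nonzero entries whenever $B/D<i$. Taking $D=\lfloor B/i\rfloor+1\le2B/i$ gives $\|b_i\|^2\le4B/i$. The signed maximal minors of this basis form an integer normal to the facet. By Hadamard's inequality, their squares are at most
\[
\frac{(4B)^{d-1}}{(d-1)!}\le\Bigl(\frac{4eB}{d-1}\Bigr)^{d-1}\le8^{(k+4)d}.\qedhere
\]
\end{proof}

Since $d\le(k+1)n$, Lemma~\ref{lem:basic}(a) and Proposition~\ref{prop:coeff} give both upper bounds on $\log(1/\delta(n,k))$ in Theorem~\ref{thm:tw}. The edgeless graph gives the cube, so $\delta(n,k)\le1/\sqrt n$ by \cite[Lemma~4]{LJ}. This completes the case $k\le2$.

\section{Thin-face certification}
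\label{sec:method}

To apply Lemma~\ref{lem:thin}, we force the edge coefficients of $f$ to solve a linear system whose solution is very large. A circuit lists the equations, and a few extra inputs remove the influence of the other coefficients of $f$.

\subsection{Circuits and switches}

Our circuits use binary AND gates, NOT gates and copy gates. The \emph{graph of a circuit} has a vertex for each input and each gate, and every gate forms a clique with its arguments. The familiar penalties (see \cite{Rosenberg})
\[
ab-2(a+b)y+3y,\qquad(a+y-1)^2,\qquad(a-y)^2
\]
are nonnegative on bits. They vanish exactly when $y=ab$, $y=1-a$ and $y=a$, respectively.

Suppose that $G$ contains the graph of a circuit as a subgraph. Add up the gate penalties and the terms $x_v$ for unused vertices. The result is a nonnegative integer-valued $G$-quadratic. Its zero set $Z$ consists of the evaluations of the circuit, extended by zeros.

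The same holds if $G$ contains the graph as a minor, with all vertices of a branch set taking the same value. In that case, represent each product by one edge between the two branch sets and each linear term by one vertex. Then add a sufficiently large integer multiple of $(x_u-x_v)^2$ for each edge $uv$ inside a branch set.

We divide the inputs into a \emph{code} $z$ and a vector $\sigma$ of \emph{switches}, and write $x(z,\sigma)\in Z$ for the evaluation. For a $G$-quadratic $f$, define
\[
[f]_z:=\text{the coefficient of }\textstyle\prod_j\sigma_j\text{ in the multilinear expansion of }\sigma\mapsto f(x(z,\sigma)).
\]
This number depends only on the values of $f$ on $Z$. A monomial of $f$ can contribute to it only if, with $z$ fixed, every switch influences at least one variable of that monomial.

\subsection{A linear system with a large solution}

The system below alternates between monomials and parities. The idea of gaining a factor near $2^{|S|}$ from each Fourier character is due to H\aa stad \cite{Hastad}. It also underlies \cite{AV} and Podolskii's polynomial threshold functions of large weight \cite{Pod}. We need a version in which every coefficient vector is a product of four $0/1$ functions.

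Partition $[m]$ into four possibly empty parts of sizes $m_1,\dots,m_4$, and write $\Omega=\{0,1\}^m=\Omega_1\times\dots\times\Omega_4$. For $S\subseteq[m]$ with parts $S_1,\dots,S_4$, define $\mu_S,\pi_S\in\{0,1\}^\Omega$ by
\[
\mu_S(\omega):=\prod_{l\in S}\omega_l,\qquad
\pi_S(\omega):=\prod_{j:\,S_j\ne\emptyset}\ \bigoplus_{l\in S_j}\omega_l .
\]
Both are products of $0/1$ functions on the four factors. The $\mu_S$ form a basis of $\R^\Omega$. The identity $\bigoplus_{l\in S}\omega_l=\sum_{\emptyset\ne T\subseteq S}(-2)^{|T|-1}\mu_T(\omega)$ gives
\begin{equation}
\pi_S=\sum_{T\subseteq S}c_{S,T}\,\mu_T,\qquad
|c_{S,T}|\le A_S:=|c_{S,S}|,\qquad A_S\ge2^{|S|-4}.
\label{eq:expansion}
\end{equation}
The number $A_S$ is a positive integer, and $\pi_S=\mu_S$ if $A_S=1$. We identify $S$ with the integer $\sum_{l\in S}2^{l-1}$, so that proper subsets come earlier.

Fix integers $J,\rho\ge1$. The unknowns are scalars $t_1,\dots,t_{J+1}$ and vectors $w^{\gamma,i}\in\R^\Omega$, for each \emph{group} $\gamma\in[J]$ and \emph{layer} $i\in[\rho+4]$. The equations, for all $\gamma$ and $S$, are
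\begin{subequations}
\label{eq:system}
\begin{align}
t_1&=1,\\
\langle w^{\gamma,1},\mu_0\rangle+t_\gamma&=0,\\
\langle w^{\gamma,i},\mu_S\rangle+\langle w^{\gamma,\min\{i-1,\rho\}},\pi_S\rangle&=0\qquad(2\le i\le\rho+4),\label{eq:gain}\\
\langle w^{\gamma,1},\mu_{S+1}\rangle+\textstyle\sum_{i=\rho+1}^{\rho+4}\langle w^{\gamma,i},\mu_S\rangle&=0.\label{eq:four}
\end{align}
\end{subequations}
For $S=2^m-1$, the first term of \eqref{eq:four} is replaced by $t_{\gamma+1}$. Each equation involves vectors from at most one group, and each vector at most once.

\begin{lemma}[Growth]
\label{lem:growth}
System \eqref{eq:system} has a unique solution, and it satisfies
\[
\log|t_{J+1}|\ge J\rho\,2^m(m/2-5).
\]
\end{lemma}

\begin{proof}
Fix $\gamma$ and put $U^i_S=\langle w^{\gamma,i},\mu_S\rangle$. Given $t_\gamma$, the equations define the $U^i_S$ one at a time in lexicographic order of $(S,i)$, by \eqref{eq:expansion}, and then define $t_{\gamma+1}$. This proves existence and uniqueness.

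The four numbers $U^{\rho+1}_S,\dots,U^{\rho+4}_S$ are equal. Hence $|U^1_{S+1}|=4|U^{\rho+1}_S|$, where $U^1_{2^m}$ means $t_{\gamma+1}$. We claim that
\begin{equation}
|U^{i+1}_S|\ge\max\{1,A_S/2\}\,|U^i_S|\qquad(1\le i\le\rho).
\label{eq:claim}
\end{equation}
Assume this for all earlier pairs. Then $|U^i_T|\le4^{T-S}|U^i_S|$ for $T<S$, and so $\sum_{T<S}|U^i_T|\le|U^i_S|/3$. If $A_S=1$, then \eqref{eq:gain} gives $|U^{i+1}_S|=|U^i_S|$. If $A_S\ge2$, then \eqref{eq:expansion} and \eqref{eq:gain} give $|U^{i+1}_S|\ge\frac23A_S|U^i_S|$. This proves \eqref{eq:claim}. Therefore
\[
\log|t_{\gamma+1}/t_\gamma|\ge\rho\sum_S(|S|-5)=\rho\,2^m(m/2-5).\qedhere
\]
\end{proof}

In the circuits below, a code selects an equation. A code that names no equation selects $0=0$.

\section{Evaluation of the widths}
\label{sec:evaluation}

\subsection{Complete graphs}

To obtain the constant $1/2$, almost every edge of $K_n$ must carry an unknown of \eqref{eq:system}. Unwanted products between different layers must also vanish. We meet both requirements with a nearly complete graph that splits into induced matchings. Such graphs appear in \cite{BLM,AMS}; the simplest product construction suffices here.

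\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Fix an integer $h\ge4$ and put $\rho=2^{h-1}-4$. Let $s=4^\ell$ be the largest power of four not exceeding $n/\log n$, and set
\[
b=\bigl\lfloor((n-n^{2/3})/s)^{1/h}\bigr\rfloor,\qquad R=b^h.
\]
As $n\to\infty$, we have $b\to\infty$, $R=O(\log n)$ and $(1-o(1))n\le Rs\le n-n^{2/3}$.

Let $\Gamma$ be the graph on $[b]^h$ in which two words are adjacent if they differ in every position. A \emph{box} is a product of $h$ two-element subsets of $[b]$. Each box induces a matching with $2^{h-1}=\rho+4$ edges, and each edge lies in exactly one box. The number of boxes, $J=\binom b2^h$, satisfies
\begin{equation}
J(\rho+4)=(1-o(1))R^2/2.
\label{eq:boxes}
\end{equation}
Use \eqref{eq:system} with these $J,\rho$ and with $m_1=\dots=m_4=\ell$.

\emph{Placing the unknowns.}
Give each vertex $p$ of $\Gamma$ its own \emph{block} $X_p$ of $s$ vertices of $K_n$, arranged as an array $\{0,1\}^\ell\times\{0,1\}^\ell$. Orient the edges of $\Gamma$ arbitrarily. If $(p,q)$ is the $i$th edge of box $\gamma$, identify $X_p\times X_q$ with $\Omega$. These $s^2$ edges of $K_n$ \emph{carry} the entries of $w^{\gamma,i}$. For each $t_\gamma$, add an isolated oriented edge to $\Gamma$ and give its two ends $1\times1$ blocks. The edge of $K_n$ between them carries $t_\gamma$.

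Each term of an equation belongs to an edge $(p,q)$ of $\Gamma$. Its coefficient vector is the indicator of $A_p\times B_q$, where $A_p\subseteq X_p$ and $B_q\subseteq X_q$ are rectangles, that is, products of a row set and a column set. Associate with the equation the \emph{probe} $(A,B)$, where $A=\bigcup A_p$ and $B=\bigcup B_q$. The \emph{value} of the probe is the right-hand side of the equation. The edges of $\Gamma$ used by one equation form an induced matching. Thus the carrying edges with both ends in $A\cup B$ are exactly those whose unknowns occur in the equation, and all of them join $A$ to $B$.

We also use the probes $(\{u\},\{v\})$, with value zero, for all $u,v$ in distinct blocks that are not adjacent in $\Gamma$.

\emph{The circuit.}
A code $z$ of $O(\log n)$ bits selects a probe $(A,B)$. For each block, the circuit computes a bit saying whether the block meets $A$. It also computes the row and column indicators of the block's rectangle, which is empty for an unused block. There are $O(R\sqrt s+J)$ such bits. Each is computable in time polynomial in $\log n$, and so needs only $(\log n)^{O(1)}$ gates.

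There are four switches $\alpha,\alpha',\beta,\beta'$. With a constant number of gates, each block selects the pair $(\alpha,\alpha')$ if it meets $A$, and $(\beta,\beta')$ otherwise. Multiply each row indicator by the first selected switch and each column indicator by the second. Each vertex of the block is then a single AND gate applied to its row and column signals. For a block vertex $u$, this gives
\[
x_u=\alpha\alpha'\ \ (u\in A),\qquad x_u=\beta\beta'\ \ (u\in B),\qquad x_u=0\ \ \text{otherwise}.
\]
With $z$ fixed, every other input or gate depends on at most one switch. Outside the $R$ large blocks, the circuit uses $\sqrt n(\log n)^{O(1)}\le n^{2/3}$ vertices for large $n$. It therefore fits in $K_n$, and for every quadratic $f$,
\begin{equation}
[f]_z=\sum_{u\in A,\,v\in B}f_{uv}.
\label{eq:probe}
\end{equation}

\emph{The thin direction.}
Let $g$ have the solution of \eqref{eq:system} as its coefficients on the carrying edges, and no other terms. On $Z$, it equals $\alpha\alpha'\beta\beta'$ times the value of the selected probe. Hence $g(Z)=\{0,1\}$.

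If $f$ agrees with $g$ on $Z$, then \eqref{eq:probe} equals the value of the probe for every $z$. The singleton probes force $f_{uv}=0$ between distinct nonadjacent blocks. The other probes then say that the coefficients of $f$ on the carrying edges solve \eqref{eq:system}. Thus $\|f\|\ge|t_{J+1}|$. Since $2^m=s^2$, Lemmas~\ref{lem:thin} and~\ref{lem:growth} and \eqref{eq:boxes} give
\[
\log\frac1{\PWidth(\M(K_n))}\ge J\rho s^2(\log s-5)
=\Bigl(\frac{\rho}{\rho+4}-o(1)\Bigr)\frac{n^2\log n}2 .
\]
Here $h$, and therefore $\rho$, may be arbitrarily large, and $d\log d=(1+o(1))n^2\log n$. Lemma~\ref{lem:basic}(a) now gives both assertions of the theorem.
\end{proof}

\subsection{Treewidth above a constant}

We prove the remaining bound of Theorem~\ref{thm:tw} for $k\ge k_0$, where $k_0$ is an absolute constant. Each equation is spread over many bags, which share only a short description of it.

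Use \eqref{eq:system} with $\rho=1$, $m_1=m_2=\log s$, $m_3=q$ and $m_4=0$. The parameters $s,q,J$ are chosen below. For each group $\gamma$, layer $i\in[5]$ and $\theta\in\Omega_3$, take a new copy of $K_{s,s}$ with left side $\Omega_1$ and right side $\Omega_2$. Its edges carry the entries $w^{\gamma,i}(\cdot,\cdot,\theta)$. A separate edge, also with a left and a right end, carries each $t_\gamma$.

The circuit has two switches $\alpha,\beta$ and three parts.
\begin{enumerate}[(i)]
\item The \emph{global part} contains the switches and $O(m)$ code bits specifying $S$ and the type and layer of an equation. For each layer it computes whether that layer occurs, whether it uses $\mu$ or $\pi$, and which of $0,S,S+1$ is the subscript. It also tabulates the factors of the coefficient vector on $\Omega_1$ and $\Omega_2$. Each entry in the table of a monomial or parity follows from an earlier entry with $O(1)$ gates. This part has size $O(q+s)$.
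\item The \emph{selector} has one code bit per group and activates the first group whose bit is one. It is a chain with $O(1)$ gates per group. The equation $t_1=1$ is assigned to group $1$.
\item For each $(\gamma,i,\theta)$, a \emph{local part} of size $O(q+s)$ evaluates the third factor at $\theta$. It combines the result with the two tables and with the bits saying that $\gamma$ is active and $i$ occurs. This gives the left and right indicators of the selected rectangle in that $K_{s,s}$. Each left vertex is the AND of its indicator with $\alpha$, and each right vertex is the AND of its indicator with $\beta$. The edge carrying $t_\gamma$ is treated in the same way, using the activity bits of groups $\gamma-1$ and $\gamma$.
\end{enumerate}

Let $G$ be the graph of this circuit together with the carrying edges. For each local part, form a bag containing that part, the global part, and the selector vertices of its own and the neighboring groups. Ordered by group, these bags form a path decomposition. So for an absolute constant $c_0$, the graph has treewidth at most $c_0(q+s)$ and at most $c_0J2^q(q+s)$ vertices.

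Only $\alpha$ and the left vertices depend on $\alpha$. Only $\beta$ and the right vertices depend on $\beta$. The only edges between these two sets are the carrying edges. Hence $[f]_z$ is the left-hand side of the selected equation, evaluated at the coefficients of $f$.

Let $g$ again place the solution of \eqref{eq:system} on the carrying edges. On $Z$ it equals $\alpha\beta$ times the selected right-hand side. Every $f$ agreeing with $g$ on $Z$ therefore solves the system, and Lemmas~\ref{lem:thin} and~\ref{lem:growth} give
\[
\log\frac1{\PWidth(\M(G))}\ge J2^qs^2(m/2-5),\qquad m=q+2\log s.
\]

Let $s$ be the largest power of two with $2c_0s\le k$, and put
\[
q=\min\{s,\lfloor\log(n/k)\rfloor\},\qquad J=\lfloor n/(k2^q)\rfloor\ge1.
\]
Then $G$ has treewidth at most $k$ and at most $n$ vertices, and $J2^q\ge n/(2k)$. Choose $k_0$ so that $s\ge2^{10}$ and $s^2\ge2k$ for all $k\ge k_0$. Then $m\ge20$ and $m\ge\min\{s,\log n\}$. After adding isolated vertices, we obtain
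\[
\log\frac1{\delta(n,k)}\ge\frac{ns^2m}{8k}=\Omega\bigl(nk\min\{k,\log n\}\bigr).
\]

\subsection{Treewidth three}

For $3\le k<k_0$, it suffices to prove $\delta(n,3)\le2^{-\Omega(n)}$. We do this with an explicit facet. In this subsection the variables take values $\pm1$. The substitution $2x-1$ preserves the space of $G$-quadratics.

Let $H$ be the complete bipartite graph between $\{a,b,c\}$ and $\{y_1,y_2,y_3\}$, together with the edge $ab$. The bags $\{a,b,c,y_j\}$ show that its treewidth is at most three. Put $\xi=a+b+c$ and
\[
p:=5+ab-y_1(\xi+1)-y_2(\xi-1)-y_3(a+b-2c).
\]
This is a reduced form of a known four-setting Bell inequality \cite{Gisin}. Checking the cases $a=b=c$, $a=b=-c$ and $a=-b$ gives
\[
|\xi+1|+|\xi-1|+|a+b-2c|=5+ab.
\]
Thus $0\le p\le12$. Its zeros are obtained by choosing $a,b,c$ freely and giving each $y_j$ the sign of the expression in parentheses after it. If that expression is zero, $y_j$ is free. Taking $\xi=-1$ shows that the pair $(a,y_1)$ assumes all four values on the zeros of $p$. Taking $a=b=c$ shows the same for $(c,y_3)$.

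\begin{lemma}
\label{lem:seed}
Every $H$-quadratic that vanishes on the zeros of $p$ is a multiple of $p$.
\end{lemma}

\begin{proof}
Write it as $f=f_0-\sum_jy_jf_j$, where $f_1,f_2,f_3$ are affine in $(a,b,c)$ and $f_0$ is affine plus a multiple of $ab$. The function $f_j$ vanishes wherever $y_j$ is free. Hence
\[
f_1=\lambda_1(\xi+1),\qquad f_2=\lambda_2(\xi-1),\qquad f_3=\lambda_3(a-c)+\lambda_4(b-c).
\]
On the zeros of $p$ we have $y_3=-c$ unless $a=b=c$. So, for all $(a,b,c)$,
\[
f_0=\lambda_1|\xi+1|+\lambda_2|\xi-1|+\lambda_3(1-ac)+\lambda_4(1-bc).
\]
Now $2|\xi\pm1|=3+ab+ac+bc\pm(\xi-abc)$. The coefficients of $abc$, $ac$ and $bc$ in $f_0$ are zero, so all four $\lambda_j$ are equal. Then $f-\lambda_1p$ depends only on $(a,b,c)$ and vanishes for every choice of them.
\end{proof}

Take copies $H_1,\dots,H_\ell$ of $H$, with quadratics $p_1,\dots,p_\ell$. Identify the pair $(c,y_3)$ of $H_i$ with the pair $(a,y_1)$ of $H_{i+1}$, and delete each shared edge. Clique sums and edge deletions do not raise treewidth. The resulting graph $G$ thus has treewidth at most three, and it has $4\ell+2$ vertices. In $p$, the coefficient of $cy_3$ is $2$ and that of $ay_1$ is $-1$. The shared edges therefore cancel in
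\[
Q:=\sum_{i=1}^\ell2^ip_i,
\]
so $Q$ is a nonnegative $G$-quadratic.

We show that $Q$ defines a facet. Let a $G$-quadratic $f$ vanish on the zeros of $Q$, and write $f=\sum_if^{(i)}$ with $f^{(i)}$ an $H_i$-quadratic. Suppose that $f^{(j)}$ is a multiple of $p_j$ for all $j<i$. Every zero of $p_i$ extends to a zero of $Q$, and the extension to later copies can be chosen to depend only on the pair shared with $H_{i+1}$. So on the zeros of $p_i$, the function $f^{(i)}$ depends only on that pair; for $i=\ell$ it is zero there. Every function of two bits is quadratic, so we may move this function from $f^{(i)}$ to $f^{(i+1)}$. Lemma~\ref{lem:seed} then gives $f^{(i)}=\lambda_ip_i$. By induction, $f=\sum_i\lambda_ip_i$. The deleted edges force $\lambda_{i+1}=2\lambda_i$, so $f$ is a multiple of $Q$, as required.

Choose an assignment of $H_1$ with $p_1>0$, and extend it so that $p_2=\dots=p_\ell=0$. At this vertex $0<Q\le24$. In $0/1$ variables, the edge $ab$ of $H_\ell$ has coefficient $4\cdot2^\ell$ in $Q$. Lemma~\ref{lem:basic}(b) gives
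\[
\PWidth(\M(G))\le6\cdot2^{-\ell}.
\]
Take $\ell=\lfloor(n-2)/4\rfloor$ and add isolated vertices. Bounded values of $n$ are covered by $\delta(n,k)\le1/\sqrt n$. This completes the proof of Theorem~\ref{thm:tw}.\qed

\subsection{Graphs with a grid minor}

A minor gives no control over the remaining edges of $G$, and each such edge gives $f$ another free coefficient. We use six switches so that the argument tolerates all of them. Planar crossover gadgets were used for the extension complexity of the same polytopes in \cite{AFHMS}.

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
Let $s$ be a power of two. Use \eqref{eq:system} with $J=\rho=1$, $m_1=m_2=\log s$ and $m_3=m_4=0$. Its scalar unknowns, indexed by $e$, form five $s\times s$ arrays together with $t_1,t_2$.

A probe is now a pair $(A,B)$ of sets of unknowns. An equation with support $A$ gives the probe $(A,A)$, whose value is the right-hand side. We add all probes $(\{e\},\{e'\})$ with $e\ne e'$, with value zero. The sets $A$ and $B$ meet each array in rectangles. A circuit of size $O(s)$ computes all their row and column indicators from a code of $O(\log s)$ bits, by tabulating monomials, parities and point indicators as before. For each $e$, two more AND gates give the bits $a_e=[e\in A]$ and $b_e=[e\in B]$. Six further gates compute
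\[
u_e=((a_e\sigma_1)\sigma_2)\sigma_3,\qquad v_e=((b_e\sigma_4)\sigma_5)\sigma_6 .
\]
Join $u_e$ to $v_e$ by an extra edge.

\emph{Layout.}
Use copy gates for all fan-out. We draw the circuit on an $O(s)\times O(s)$ grid, allowing two wires to cross at a grid point. Use an $s\times s$ array of cells of bounded size, one for each array position, and one more cell for $t_1,t_2$. Row indicators and switches run along the rows of cells, and column indicators run along the columns. Only a bounded number of wires pass through each cell. The circuit computing the indicators has $O(s)$ wires, so it fits in an adjacent square of side $O(s)$ if every wire gets its own tracks. Within a cell, bring the eight signals $a_e,b_e,\sigma_1,\dots,\sigma_6$ to a small square reserved for $e$. The six final gates and the edge $u_ev_e$ form a tree, which we draw there without crossings. Every wire involved in a crossing then depends on at most one switch.

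Replace each crossing by a planar crossover circuit of constant size \cite{McColl}; all its gates are functions of the two crossing signals. Insert copy gates just before each AND gate, so that the edge between its arguments can be drawn locally. Let $H$ be the graph of the resulting circuit together with the edges $u_ev_e$. It arises from the grid drawing by substituting planar pieces of bounded size at grid points. Hence it is a minor of a grid of side $c_1s$, for an absolute constant $c_1$. Every vertex of $H$ other than the $u_e$ and $v_e$ depends on at most two switches.

\emph{The thin direction.}
Choose the largest $s$ with $c_1s\le t$. Then $H$ is a minor of $G$, and the circuit defines a set $Z$ as in Section~\ref{sec:method}. For a $G$-quadratic $f$, let $C_{ee'}$ be the sum of its coefficients on the edges between the branch sets of $u_e$ and $v_{e'}$. No other monomial of $f$ depends on all six switches. Thus
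\[
[f]_z=\sum_{e\in A,\,e'\in B}C_{ee'}.
\]
Define $g$ by placing the solution value of each unknown $e$ on one edge between the branch sets of $u_e$ and $v_e$. On $Z$, it equals $\sigma_1\cdots\sigma_6$ times the value of the probe.

If $f$ agrees with $g$ on $Z$, the singleton probes make the matrix $C$ diagonal. The other probes make its diagonal solve \eqref{eq:system}. By the Cauchy--Schwarz inequality, $\|f\|\ge|t_2|/\sqrt d$. Lemmas~\ref{lem:thin} and~\ref{lem:growth} now give
\[
\PWidth(\M(G))\le\sqrt d\;2^{-s^2(\log s-5)}\le\sqrt d\;t^{-ct^2}
\]
for $t\ge t_0$.

The $t\times t$ grid has $d=\Theta(t^2)$, so Lemma~\ref{lem:basic}(a) gives the matching lower bound. Finally, Chuzhoy and Tan \cite{CT} proved that treewidth at least $t^9(\log t)^{O(1)}$ forces a $t\times t$ grid minor. For large $k$ we may therefore take $t\ge k^{1/10}$, which gives the last assertion.
\end{proof}

\section{Consequences and scope}
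\label{sec:scope}

\paragraph{What the theorems resolve.}
The bound $1/\sqrt d$ suggested in \cite{LJ} cannot be replaced by any inverse polynomial. On complete graphs and square grids, even a bound $2^{-O(d)}$ is false. Easy linear optimization does not help, as treewidth three shows. Any family of graphs with inverse-polynomial width has treewidth $O((\log d)^5)$.

The thin faces also slow down the algorithms themselves.

\begin{proposition}
\label{prop:slow}
Let a face $K$ of $\M(G)$ be defined by a nonnegative integer-valued quadratic $p$. Suppose that $\dirW(\verts K,\nu)\le\varepsilon$ for a unit vector $\nu$ parallel to $K$. Then there are a Euclidean projection problem over $\M(G)$ and a nonoptimal point $x_0\in K$ with the following property. Started from any active set for $x_0$, away-step and pairwise Frank--Wolfe with exact line search need more than $1/(64\varepsilon^2)$ steps to bring the primal gap below a quarter of its initial value.
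\end{proposition}

\begin{proof}
Choose $x_0$ in the relative interior of $K$ with some coordinate in $[0.4,0.6]$. Choose $0<\theta\le1/(20\sqrt d)$ with $u=x_0+\theta\nu\in K$. Regard $p$ as an affine function and minimize $\frac12\|x-u\|^2+p(x)$. This is a projection problem with solution $u$.

If $x_j\in K$ and $\|x_j-u\|\le\theta$, the oracle returns a vertex of $K$, because $p\ge1$ at all other vertices. By induction and descent, both conditions hold throughout. Each nonzero search direction then has length at least $1/4$ and $\nu$-component at most $\varepsilon$ in absolute value. Line search gives
\[
\|x_{j+1}-x_j\|^2\le\|x_j-u\|^2-\|x_{j+1}-u\|^2 .
\]
Hence $|\langle x_T-x_0,\nu\rangle|\le4\varepsilon\sum_{j<T}\|x_{j+1}-x_j\|\le4\varepsilon\theta\sqrt T$. For $T\le1/(64\varepsilon^2)$, it follows that $\|x_T-u\|\ge\theta/2$.
\end{proof}

For the faces built above, this is $d^{(1-o(1))d}$ steps on the complete graph and $d^{\Omega(d)}$ steps on the grid. The objective has condition number one and the oracle is exact.

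\paragraph{What the theorems do not resolve.}
Proposition~\ref{prop:slow} uses a warm start close to the optimum. It concerns the linear rate and is consistent with the usual $O(1/T)$ bound. Theorem~\ref{thm:tw} describes the worst graph of each treewidth, and individual graphs can be much better. The constants in the exponents of Theorems~\ref{thm:tw} and~\ref{thm:minor} are not determined.

\paragraph{Priority.}
Large coefficients for general $0/1$-polytopes are known \cite{AV,Ziegler}. So is the practice of encoding other polytopes as faces of a combinatorial one \cite{BS,AFHMS}, usually at a polynomial or larger cost in dimension. We know of no earlier determination of the order of $\log\PWidth$ for the families treated here.

\section{Conclusion}

Marginal polytopes are well conditioned up to treewidth two and can be exponentially ill-conditioned from treewidth three on. Large treewidth always forces small width, and the complete graph attains the worst exponent possible for a $0/1$-polytope.

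Two natural questions remain. One is whether treewidth $k$ always forces width at most $d^{O(1)}2^{-\Omega(k)}$. The other is to classify the minor-closed graph classes with inverse-polynomial width. By Theorem~\ref{thm:minor}, every such class has bounded treewidth, and by Theorem~\ref{thm:tw} this condition is not sufficient.

\section{Disclosure}

The results and text were produced by Claude, an AI system made by Anthropic, starting from \cite{Zhao}. The proofs use no computer calculations. They have not been independently refereed.

\end{document}
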